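# Nested-window facets of a time-indexed formulation for unrelated parallel machine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-indexed polytope of unrelated parallel machine scheduling, for horizons above an explicit bound. Berghman, Spieksma and T'kindt found facets with right-hand side 2 that involve two machines. We show that a nontrivial facet, normalized to have nonnegative integer coefficients, a zero coefficient for each job, and right-hand side $\beta$, involves at most $\beta$ machines. For every $\beta$, we characterize the facets that attain this bound. They are built from one time window per machine and a laminar family of job sets. The facet conditions are explicit for windows away from the ends of the horizon, and can be tested in polynomial time for all windows. In particular, we obtain facets on any number of machines, and we show that the known class contains every multi-machine facet with right-hand side 2.

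**Mathematics Subject Classification.** 90B35, 90C57.

**Keywords.** Unrelated machine scheduling, time-indexed formulation, facets, laminar families.

## 1. Introduction

Much is known about the facets of time-indexed formulations with one machine. Sousa and Wolsey [10] found a class with right-hand side 1, which Berghman and Spieksma [2] extended to time-dependent processing times. Crama and Spieksma [5] treated jobs of equal length. Van den Akker *et al.* [11] determined all facets with integer coefficients and right-hand side 1 or 2 of the polytope of partial schedules, and Waterer *et al.* [12] identified these as clique and lifted 5-hole inequalities.

Less is known about inequalities that couple machines. Such inequalities have been studied for the generalized assignment problem [6], and for identical machines in arc-time-indexed models [8]. For the time-indexed model with unrelated machines, the only multi-machine facets that we know of are those of Berghman, Spieksma and T'kindt [3, Theorem 4.2]. They involve two machines and have right-hand side 2. It is natural to ask whether there are other facets of this kind, and what takes their place on three or more machines.

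We answer both questions. For horizons satisfying the bound (2.4), and with facets in the normal form of Section 2, we show the following.

1. A nontrivial facet with integer coefficients and right-hand side $\beta$ involves at most $\beta$ machines.
2. For every $\beta$, the facets that involve exactly $\beta$ machines belong to one explicit class, the *nested inequalities*. The inequalities of [10] and [3] are the cases $\beta=1$ and $\beta=2$.
3. A nested inequality whose windows stay away from the ends of the horizon is a nontrivial facet if and only if three combinatorial conditions hold. For other windows, there is an exact polynomial-time test.
4. For fixed $w$, a linear program of polynomial size implies all nested inequalities with at most $w$ so-called wide machines, whatever their right-hand side.

Section 2 gives the formulation, and Section 3 recalls the known inequalities. The new class and the main theorem are in Section 4. Section 5 treats special cases, Section 6 deals with separation, and Section 7 concludes. The main theorem is proved in Appendix A.

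## 2. Integer programming formulation

There are $m$ machines, a set $J=\{1,\dots,n\}$ of jobs, and periods $1,\dots,T$. Job $i$ takes $p_{ik}\ge1$ periods on machine $k$. We write $p^k=\max_i p_{ik}$ and $p=\max_k p^k$, and always assume $T\ge p$.

An *operation* is a triple $e=(i,k,t)$ with $1\le t\le T-p_{ik}+1$. It occupies the periods $[t,t+p_{ik}-1]$ of machine $k$. Let $\Omega$ be the set of all operations, and $\Omega_i$ the set of those of job $i$. For $V\subseteq\Omega$, put $x(V)=\sum_{e\in V}x_e$. The constraints are

$$x(\Omega_i)=1\qquad \forall i\in J, \tag{2.1}$$

$$x(\{e: e\text{ occupies period }t\text{ of machine }k\})\le1\qquad\forall k,t, \tag{2.2}$$

$$x_e\in\{0,1\}\qquad\forall e\in\Omega. \tag{2.3}$$

The solutions are the *complete schedules*, and $P_m$ is their convex hull. Relaxing (2.1) to $x(\Omega_i)\le1$ gives the *partial schedules*, whose convex hull $Q_m$ is full-dimensional. We identify schedules with sets of operations.

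An inequality *involves* a machine if some operation on that machine has a nonzero coefficient. A schedule is *tight* if it satisfies the inequality with equality. A facet is *trivial* if it is defined by $x_e\ge0$ or, in the case of $Q_m$, by $x(\Omega_i)\le1$. Since $Q_m$ is down-monotone, its nontrivial facets have nonnegative coefficients and a positive right-hand side.

By adding multiples of (2.1), an inequality for $P_m$ can be put in *normal form*: the smallest coefficient on each $\Omega_i$ is zero.

As in [3], results on $P_m$ require a long enough horizon. We use the condition

$$T\ \ge\ p+(2p-1)\max\{2,\ n/m\}. \tag{2.4}$$

## 3. Known valid inequalities

A *window* on machine $k$ is a nonempty interval $W=[\ell,r]\subseteq[1,T]$ of at most $p^k$ periods. It is *interior* if $p^k\le\ell$ and $r\le T-p^k+1$. In that case every job can start, and can end, in any period of $W$.

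An operation on $k$ *meets* $W$ if it occupies some period of $W$, and *covers* $W$ if it occupies all of them. For $S\subseteq U\subseteq J$, define

$$V(W,S,U)=\{\text{operations of jobs in }S\text{ that meet }W\}\cup\{\text{operations of jobs in }U\setminus S\text{ that cover }W\}.$$

We will often use the following observation: if two operations of $V(W,S,U)$ are disjoint in time, then neither covers $W$, so both belong to jobs in $S$.

The inequalities of Sousa and Wolsey [10] are

$$x(V(W,\{i\},J))\le1. \tag{3.1}$$

For $|W|=1$ they reduce to (2.2).

Now take jobs $i_1\ne i_2$ and windows $W_1,W_2$ on machines $k_1\neq k_2$, with $2\le|W_1|\le\max_{i\ne i_1,i_2}p_{ik_1}$ and $|W_2|\le\max_{i\ne i_1}p_{ik_2}$. Inequality (4.1) of [3] reads

$$x(V(W_1,\{i_1,i_2\},J))+x(V(W_2,\{i_1\},\{i_1,i_2\}))\le2. \tag{3.2}$$

Theorem 4.2 of [3] states that (3.2) defines a facet of $P_m$. Its proof assumes $T\ge2\max_k\sum_ip_{ik}$.

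We take the idea of distinguishing jobs that meet a window from jobs that cover it from these two classes. Facets that single out a whole set of jobs, with the size of that set as right-hand side, appear in [5] for one machine and equal processing times.

## 4. A new class of valid inequalities

### 4.1. Example

Let $n=4$, $m=3$, $T=8$, and let all processing times be 2. Let $x$ equal $\frac12$ on the operations

$$(1,1,3),\ (2,1,3),\ (2,2,3),\ (3,2,3),\ (3,3,4),\ (4,3,3),\ (1,3,2),\ (4,3,7),$$

and 0 elsewhere. This point satisfies (2.1) and (2.2).

Join two of these operations when they cannot be scheduled together. The first seven form a chordless cycle, and the eighth is a pendant vertex. Deleting the operations of any one machine leaves a forest. Hence the restriction of $x$ to any two machines is the average of two partial schedules. No inequality that is valid for $Q_3$ and involves at most two machines cuts off $x$.

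### 4.2. Nested inequalities

Choose a nonempty set $M$ of machines. For each $k\in M$, choose a window $W_k=[\ell_k,r_k]$ on $k$ and job sets $S_k\subsetneq U_k\subseteq J$. Call $k$ *wide* if $|S_k|\ge2$, and put

$$\mathcal L=\{S_k: k\text{ wide}\},\qquad A(S)=\{k\in M:U_k\subseteq S\}.$$

These data form a *nested system* if:

- **(N1)** $S_k=\emptyset$ if and only if $|W_k|=1$;
- **(N2)** $\mathcal L$ is laminar (any two members are disjoint or nested), and every $U_k$ belongs to $\mathcal L\cup\{J\}$;
- **(N3)** $|A(S)|=|S|-1$ for every $S\in\mathcal L$.

Let $V_k=V(W_k,S_k,U_k)$ and $V=\bigcup_{k\in M}V_k$. The *nested inequality* of the system is

$$\sum_{k\in M}x(V_k)\le|M|. \tag{4.1}$$

The set $V_k$ does not depend on $S_k$ when $|W_k|=1$. Thus (3.1), for $n\ge2$, and (3.2) are nested inequalities.

**Theorem 4.1.** *Every nested inequality is valid for $Q_m$, and hence for $P_m$.*

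*Proof.* We prove (4.1) for every $x\ge0$ that satisfies $x(\Omega_i)\le1$ for all $i$ and has the following property:

$$\text{if }x(V_k)>1,\text{ then }k\text{ is wide and }x\text{ vanishes on the operations in }V_k\text{ of jobs outside }S_k. \tag{4.2}$$

Partial schedules have this property, by the observation in Section 3.

Let $K=\{k\in M:x(V_k)>1\}$. The maximal sets $S^1,\dots,S^q$ among the $S_k$ with $k\in K$ are pairwise disjoint. Put

$$B^j=A(S^j)\cup\{k\in K:S_k\subseteq S^j\}.$$

These sets of machines are pairwise disjoint too. Indeed, a machine $k\in B^j$ has $\emptyset\ne S_k\subseteq S^j$ if $k\in K$, and $\emptyset\neq U_k\subseteq S^j$ otherwise.

Some $k\in K$ has $S_k=S^j$, and this $k$ is not in $A(S^j)$. So $|B^j|\ge|S^j|$ by (N3). By (4.2), only jobs of $S^j$ contribute on the machines of $B^j$. Therefore

$$\sum_{k\in B^j}x(V_k)\le|S^j|\le|B^j|.$$

Every remaining machine lies outside $K$ and contributes at most 1. □

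The jobs that occur in $V_k$ form the set $N_k=S_k\cup\{i\in U_k:p_{ik}\ge|W_k|\}$. For $B\subseteq M$, put $N(B)=\bigcup_{k\in B}N_k$, and call $B$ *critical* if $|N(B)|=|B|+1$. We write $M-k$ for $M\setminus\{k\}$. The facet conditions are:

- **(F1)** $|N(B)|\ge|B|+1$ for every nonempty $B\subseteq M$.
- **(F2)** For each $k\in M$, there is no critical $B\subseteq M-k$ such that $N(B)$ intersects both $S_k$ and $J\setminus S_k$.
- **(F3)** Either $|M|=1$, or $\mathcal L$ has a unique maximal member $S^*$ and $S_k=S^*$ whenever $U_k=J$.

**Theorem 4.2.** *Let $P=Q_m$, or let $P=P_m$ and assume (2.4). In the latter case, write facets in normal form.*

*(a) A nontrivial facet of $P$ with integer coefficients and right-hand side $\beta$ involves at most $\beta$ machines.*

*(b) If it involves exactly $\beta$ machines, then it is the inequality of a nested system satisfying (F1)–(F3).*

*(c) The inequality of a nested system with interior windows defines a nontrivial facet of $P$ if and only if (F1)–(F3) hold.*

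*(d) The inequality of an arbitrary nested system defines a nontrivial facet of $P$ if and only if (F1) and the two conditions of Proposition A.6 hold. This can be tested in time polynomial in $n$, $m$ and $T$.*

The new facets also exist under the horizon assumption of [3].

**Theorem 4.3.** *Let $m\ge2$ and $T\ge2\max_k\sum_ip_{ik}$. The inequality of a nested system that has interior windows and satisfies (F1)–(F3) defines a facet of $P_m$.*

Both proofs are in Appendix A.

### 4.3. Example continued

Consider the following nested system.

| $k$ | $W_k$ | $S_k$ | $U_k$ |
|---|---|---|---|
| 1 | $[3,3]$ | $\emptyset$ | $\{1,2\}$ |
| 2 | $[3,4]$ | $\{1,2\}$ | $\{1,2,3\}$ |
| 3 | $[3,4]$ | $\{1,2,3\}$ | $\{1,2,3,4\}$ |

The windows are interior, and the critical sets are $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$. Conditions (F1)–(F3) and (2.4) hold. So

$$\sum_{i=1}^2\sum_{t=2}^3x_{i,1,t}+\sum_{i=1}^2\sum_{t=2}^4x_{i,2,t}+x_{3,2,3}+\sum_{i=1}^3\sum_{t=2}^4x_{i,3,t}+x_{4,3,3}\le3$$

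defines a facet of $P_3$. At the point of Section 4.1, its left-hand side is $\frac72$.

## 5. Special cases

Throughout this section we assume (2.4), and we write facets of $P_m$ in normal form with integer coefficients.

**Corollary 5.1.** *Every nontrivial facet of $P_m$ that has right-hand side at most 2 and involves more than one machine is of the form (3.2). If $W_1$ and $W_2$ are interior, then (3.2) defines a facet if and only if $|W_2|\le p_{i_2k_2}$.*

*Proof.* By Theorem 4.2(a) and (b), such a facet comes from a nested system with $|M|=2$. By (F3) and (N3), $\mathcal L$ consists of one pair $S=\{i_1,i_2\}$. One machine $k_1$ has $S_{k_1}=S$ and $U_{k_1}=J$. The other machine $k_2$ has $U_{k_2}=S$ and, say, $S_{k_2}\subseteq\{i_1\}$.

For such a system, (F1) says that some job outside $S$ can cover $W_{k_1}$ and that $i_2$ can cover $W_{k_2}$. This gives the form (3.2). Under (F1), the set $\{k_2\}$ is critical and $\{k_1\}$ is not, so (F2) holds. The "if" part now follows from Theorem 4.2(c).

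Suppose that $|W_2|>p_{i_2k_2}$. Then the jobs other than $i_1$ contribute at most 1 to (3.2), by (3.1). So all uncounted operations of $i_1$ vanish on the face. There are at least two of them, and $\dim P_m=|\Omega|-n$ (see Section A.4). Hence the face is not a facet. □

A nontrivial facet that involves one machine is a facet of $Q_m$ by Lemma A.8, and so restricts to a facet of that machine's partial schedule polytope. Corollary 5.1 and the classification in [11] therefore account for all facets with right-hand side at most 2.

The condition $|W_2|\le p_{i_2k_2}$ is missing from the statement of [3, Theorem 4.2], although its proof uses it. Some care at the ends of the horizon is needed too. If $W_1=[1,2]$ and $p_{i_1k_1},p_{i_2k_1}\ge2$, then every operation counted on $k_1$ occupies period 2, and (3.2) is a sum of two valid one-machine inequalities.

Next, the bound in Theorem 4.2(a) is attained for essentially all data.

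**Corollary 5.2.** *Let $\beta\ge2$. Then $P_m$ has a nontrivial facet with right-hand side $\beta$ that involves $\beta$ machines if and only if $\beta\le\min\{m,n-1\}$ and $p\ge2$.*

*Proof.* Necessity follows from (F1), (F3) and (N1). Conversely, let $p_{jk}\ge2$ and choose a set $S\subseteq J\setminus\{j\}$ of $\beta$ jobs. Put $W_k=[p,p+1]$, $S_k=S$ and $U_k=J$. On $\beta-1$ further machines $h$, put $W_h=[p,p]$, $S_h=\emptyset$ and $U_h=S$. The windows are interior, $N_h=S$ and $N_k\supseteq S\cup\{j\}$. Hence (F1)–(F3) hold. □

For short windows, the conditions can be read off from the laminar family.

**Corollary 5.3.** *Consider a nested system with interior windows and $|W_k|\le\min_ip_{ik}$ for all $k\in M$. It defines a nontrivial facet of $P_m$ if and only if $|M|\le n-1$, (F3) holds, and there are no $k\in M$ and $S\in\mathcal L$ with $\emptyset\ne S_k\subsetneq S\subsetneq U_k$.*

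*Proof.* Here $N_k=U_k$. Condition (F1) requires $|M|\le n-1$, so assume this. Let $B\subseteq M$ be nonempty.

If some $k\in B$ has $U_k=J$, then $|N(B)|=n\ge|B|+1$, with equality only if $B=M$. Otherwise $N(B)$ is the disjoint union of the $q\ge1$ maximal sets among the $U_k$ with $k\in B$, and (N3) gives $|B|\le|N(B)|-q$.

So (F1) holds, and the critical sets other than $M$ are the sets $A(S)$ with $S\in\mathcal L$. The set $A(S)$ violates (F2) for $k$ exactly when $\emptyset\ne S_k\subsetneq S\subsetneq U_k$. □

## 6. Separation

A nested system satisfying (F3) names at most $|M|$ jobs in its sets $S_k$. For fixed $|M|$, these systems can therefore be enumerated in polynomial time. When $|M|$ is unbounded, there are exponentially many facets already with a single wide machine, as the proof of Corollary 5.2 shows. These can still be handled efficiently.

**Proposition 6.1.** *Fix $w$. There is a polytope $R^w\supseteq P_m$, with an explicit extended formulation of size polynomial in $n$, $m$ and $T$, on which every nested inequality with at most $w$ wide machines is valid.*

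*Proof.* Let $R$ be defined by $x\ge0$, (2.1), and all inequalities (3.1), including (2.2). For a window $W$, put $y_W=x(V(W,\emptyset,J))$. This is 0 or 1 in every schedule.

For a set $\mathcal W$ of at most $w$ windows, let $R_{\mathcal W}$ be the convex hull of the points of $R$ with $y_W\in\{0,1\}$ for all $W\in\mathcal W$. This is the convex hull of at most $2^w$ faces of $R$. By Balas [1], it has an extended formulation whose size is $O(2^w)$ times that of $R$. Let $R^w$ be the intersection of all $R_{\mathcal W}$. There are at most $mTp$ windows, so the total size is polynomial.

Given a nested system, let $\mathcal W$ consist of the windows of its wide machines. Take $x\in R$ with $y_W\in\{0,1\}$ for all $W\in\mathcal W$. We check (4.2).

- If $k$ is not wide, then $x(V_k)\le1$ by (3.1).
- If $y_{W_k}=1$, then (2.2) forces $x$ to vanish on the operations that meet $W_k$ without covering it. Again $x(V_k)\le1$.
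- If $y_{W_k}=0$, then only jobs in $S_k$ contribute to $x(V_k)$.

The proof of Theorem 4.1 now gives (4.1). □

Thus, if a point violates one of these inequalities, linear programming finds in polynomial time a valid inequality that cuts it off. The cut found need not itself be nested.

## 7. Conclusion

For horizons satisfying (2.4), the right-hand side of a nontrivial facet in integer normal form is at least the number of machines it involves. We have characterized the facets for which equality holds. The classes of [10] and [3] are the first two levels of this characterization.

We do not know the complexity of separation when the number of wide machines is unbounded. We have also not tested the new inequalities computationally. A next step would be to describe the facets with right-hand side $\beta$ on $\beta-1$ machines, which for $\beta=2$ is the subject of [11].

## Appendix A.

Sections A.1 to A.3 prove Theorem 4.2 for $Q_m$. Section A.4 transfers it to $P_m$, and Section A.5 proves Theorem 4.3.

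We use Hall's theorem and Egerváry's theorem (see [9]). The latter says that, for nonnegative integer weights $\gamma_{ik}$ on a bipartite graph, the maximum weight of a matching equals the minimum of $\sum_iu_i+\sum_kv_k$ over nonnegative integer vectors $u,v$ with $u_i+v_k\ge\gamma_{ik}$ on every edge.

### A.1. The number of machines

Let $\alpha x\le\beta$ define a nontrivial facet of $Q_m$, with $\alpha$ integer. Let $M$ be the set of machines it involves. Each job is omitted by some tight schedule, since otherwise the facet would be $x(\Omega_i)\le1$.

Let $\gamma_{ik}$ be the largest coefficient of an operation of job $i$ on machine $k$. For $u\in\mathbb Z_+^J$, put

$$M(u)=\{k\in M:\gamma_{ik}\le u_i\text{ for all }i\}.$$

Note that $M(0)=\emptyset$.

**Lemma A.1.** *If $u\ne0$, then $|M(u)|<\sum_iu_i$.*

*Proof.* Let $u$ be a componentwise minimal counterexample, and let $D=\{i:u_i>0\}$.

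For nonempty $D'\subseteq D$, obtain $u'$ from $u$ by subtracting 1 on $D'$. Then $|M(u')|\le\sum_iu'_i$, by minimality or because $u'=0$. Hence $|M(u)\setminus M(u')|\ge|D'|$. Each machine $k$ in this difference has $\gamma_{ik}=u_i$ for some $i\in D'$. By Hall's theorem, there is an injection $\varphi:D\to M(u)$ with $\gamma_{i,\varphi(i)}=u_i$ for all $i\in D$.

Take $i_0\in D$ and a tight schedule $X$ that omits $i_0$. Delete from $X$ all operations with coefficient zero. Let $D_X$ be the set of jobs $i\in D$ that contribute at most $u_i$ in $X$, including the omitted jobs of $D$.

Every operation of $X$ on a machine of $M(u)$ belongs to a job in $D_X$. So removing the jobs of $D_X$ empties these machines. Now place each $i\in D_X$ on machine $\varphi(i)$, with coefficient $u_i$. No job contributes less than before, and $i_0$ contributes more. This contradicts validity. □

**Proposition A.2.** *We have $|M|\le\beta$. If $|M|=\beta$, then $\alpha$ is a 0/1 vector, and the sets $N_k=\{i:\gamma_{ik}>0\}$ satisfy (F1).*

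*Proof.* A matching between jobs and machines yields a partial schedule, so its $\gamma$-weight is at most $\beta$. Let $(u,v)$ attain the minimum in Egerváry's theorem on $J\times M$. Every machine with $v_k=0$ lies in $M(u)$. Hence

$$|M|\le|M(u)|+\sum_kv_k\le\sum_iu_i+\sum_kv_k\le\beta.$$

By Lemma A.1, the middle inequality is strict unless $u=0$. So $|M|=\beta$ forces $u=0$, and then $v_k\ge\max_i\gamma_{ik}\ge1$ for each $k\in M$. It follows that all $v_k$ equal 1, and $\alpha$ is a 0/1 vector.

Finally, let $B\subseteq M$ be nonempty, and let $u$ be the indicator vector of $N(B)$. Then $B\subseteq M(u)$, and Lemma A.1 gives $|B|<|N(B)|$. □

### A.2. Critical sets

In this subsection, $V$ is any nonempty set of operations. Let $M$ be the set of its machines, $V_k$ its part on machine $k$, and $N_k$ the set of jobs occurring in $V_k$. We assume (F1). The sets $N_k$ then form a hyperforest in the sense of Lovász [7], and the next lemma is a standard uncrossing argument.

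**Lemma A.3.** *Let $B$ and $B'$ be critical.*

*(a) If $N(B)$ and $N(B')$ intersect, then $B\cup B'$ is critical.*

*(b) If they share at least two jobs, then $B\cap B'$ is critical and $N(B\cap B')=N(B)\cap N(B')$.*

*(c) $B$ contains every machine $k\in M$ with $N_k\subseteq N(B)$.*

*Proof.* Let $c=|N(B)\cap N(B')|\ge1$. By (F1), or trivially if $B\cap B'=\emptyset$, we have $c\ge|B\cap B'|+1$. Thus

$$|N(B\cup B')|=|B|+|B'|+2-c\le|B\cup B'|+1.$$

By (F1), equality holds. This proves (a) and shows that $c=|B\cap B'|+1$. If $c\ge2$, then $B\cap B'\neq\emptyset$, and (F1) gives (b). If (c) failed, then $B\cup\{k\}$ would violate (F1). □

A set $M'\subseteq M$ *links* two distinct jobs $i,j$ if $i,j\in N(B)$ for some critical $B\subseteq M'$. Lemma A.3 has three consequences.

- Being equal or linked by $M'$ is an equivalence relation on $J$. We call its classes the *classes of $M'$*. A class with at least two jobs equals $N(B)$ for a critical $B\subseteq M'$.
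- If $M$ links $i$ and $j$, then there is a unique minimal critical set $B_{ij}$ with $i,j\in N(B_{ij})$. A set $M'$ links $i$ and $j$ if and only if $B_{ij}\subseteq M'$.
- Each $N_k$ intersects at least two classes of $M-k$.

A *transversal* of $M'$ consists of one operation from $V_k$ for each $k\in M'$, all of different jobs. By Hall's theorem and (F1), $M'$ has a transversal omitting any one given job. It has a transversal omitting two given jobs if and only if it does not link them.

Call two distinct jobs a *pair on $k$* if they have disjoint operations in $V_k$.

**Lemma A.4.** *The inequality $x(V)\le|M|$ is valid for $Q_m$ if and only if, for every $k\in M$, each pair on $k$ is linked by $M-k$.*

*Proof.* If a pair on $k$ is not linked by $M-k$, combine its two operations with a transversal of $M-k$ that omits both jobs. This schedule has $|M|+1$ operations in $V$.

Conversely, let $X\subseteq V$ be a partial schedule with $|X|>|M|$. Fix a transversal $\{g_k:k\in M\}$. While some machine $k\in M$ is empty, add $g_k$ to $X$ and delete the other operation of its job, if there is one. This never decreases $|X|$ and never deletes any $g_h$, so the process stops.

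At the end, every machine of $M$ is used, and some machine $k$ carries two operations. Their jobs form a pair on $k$, and $X$ contains a transversal of $M-k$ omitting both. So this pair is not linked by $M-k$. □

For the rest of this subsection, assume that $x(V)\le|M|$ is valid for $Q_m$.

**Lemma A.5.** *Let $C$ be a class of $M-k$ that intersects $N_k$, and let $W$ be a window on $k$ with $V_k\subseteq V(W,C,J)$. If $g$ is an operation on $k$ of a job $i\in C$ and $g$ meets $W$, then $x(V\cup\{g\})\le|M|$ is valid.*

*Proof.* Adding $g$ preserves (F1). A critical set $B$ stays critical if $k\notin B$ or $i\in N(B)$. We check the condition of Lemma A.4 for $V\cup\{g\}$.

Every pair on $k$ lies in $C$, and so is linked by $M-k$.

Let $\{j,j'\}$ be a pair on a machine $h\ne k$. Then $B=B_{jj'}$ is contained in $M-h$. We are done unless $k\in B$ and $i\notin N(B)$. In that case $i\notin N_k$, so $|C|\ge2$, and $C=N(B')$ for a critical $B'\subseteq M-k$.

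We have $h\notin B'$. Otherwise $j,j'\in N(B')$, which would give $k\in B\subseteq B'$. Since $N(B)\supseteq N_k$ intersects $C$, the set $B\cup B'$ is critical. It avoids $h$, and $N(B\cup B')$ contains $i$, $j$ and $j'$. So it still links $j$ and $j'$ after $g$ is added. □

Let $G$ be the graph on $M$ in which, for each pair $\{i,j\}$ on a machine $k$, this machine is joined to every $h\in B_{ij}$. The following criterion is in the spirit of Chvátal's critical-edge condition for stable set polytopes [4]. Here the condition is also necessary.

**Proposition A.6.** *The inequality $x(V)\le|M|$ defines a facet of $Q_m$ if and only if*

*(i) $x(V\cup\{e\})\le|M|$ is invalid for every $e\notin V$, and*

*(ii) $G$ is connected.*

*Proof.* If (i) fails, then the inequality is the sum of $x(V\cup\{e\})\le|M|$ and $-x_e\le0$. If (ii) fails, then Lemma A.4 shows that $\sum_{k\in M'}x(V_k)\le|M'|$ is valid for each component $M'$ of $G$, and the inequality is the sum of these. In neither case is it a facet.

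Now assume (i) and (ii), and let $\pi x=\pi_0$ hold for all tight schedules.

For $e\notin V$, condition (i) gives a tight schedule that contains $e$. It remains tight without $e$, so $\pi_e=0$.

Let $e,f\in V_k$ belong to jobs in different classes of $M-k$. A transversal of $M-k$ omitting both jobs becomes tight when either $e$ or $f$ is added. So $\pi_e=\pi_f$. Since $N_k$ intersects at least two classes, $\pi$ takes a single value $\pi^k$ on $V_k$. Moreover, $\pi_0=\sum_{k\in M}\pi^k$.

Let $\{i,j\}$ be a pair on $k$, and let $h\in B_{ij}$. Then $M\setminus\{k,h\}$ has a transversal omitting $i$ and $j$. Adding the two disjoint operations of $i$ and $j$ on $k$ gives a tight schedule. Hence $\pi^k=\pi^h$. By (ii), the equation $\pi x=\pi_0$ is a multiple of $x(V)=|M|$. □

Such a facet is nontrivial, since at least two jobs occur in $V$.

### A.3. Proof of Theorem 4.2 for $Q_m$

**Parts (a) and (d).** Part (a) is Proposition A.2. A nested inequality involves every machine of $M$, so the equivalence in (d) follows from Theorem 4.1 and Propositions A.2 and A.6.

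The conditions in (d) reduce to polynomially many bipartite matching problems. Condition (F1) says that, for each job, $M$ has a transversal omitting it. Linking is decided by one matching problem, and this determines $G$. Condition (i) always holds for operations on machines outside $M$, and Lemma A.4 decides it for the others.

For the remaining parts, note the following about a nested system satisfying (F1). For $S\in\mathcal L$, we have $N(A(S))\subseteq S$. By (N3), $A(S)$ is therefore critical, with $N(A(S))=S$. Since $k\notin A(S_k)$, each nonempty $S_k$ lies within one class of $M-k$. *Condition (F2) says that each nonempty $S_k$ is a whole class of $M-k$.*

**Lemma A.7.** *If a nested system satisfies (F1) and (F2) and defines a facet of $Q_m$, then it satisfies (F3).*

*Proof.* Let $|M|\ge2$. A pair $\{i,j\}$ on $k$ lies in $S_k$, so $B_{ij}\subseteq A(S_k)$. Hence every edge of $G$ joins a wide machine $k$ to a machine $h$ with $U_h\subseteq S_k$. As $G$ is connected, $\mathcal L\ne\emptyset$.

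Let $S^*$ be a maximal member of $\mathcal L$, and put

$$M^*=A(S^*)\cup\{k\text{ wide}:S_k\subseteq S^*\}.$$

Consider an edge $\{k,h\}$ as above. If $k\in M^*$, then $U_h\subseteq S_k\subseteq S^*$, so $h\in M^*$. If $h\in M^*$, then $U_h$ intersects $S^*$, and hence so does $S_k$. By laminarity, $S_k\subseteq S^*$, so $k\in M^*$.

Connectivity now gives $M^*=M$. So $S^*$ is the only maximal member of $\mathcal L$. If $U_k=J$, then $k\notin A(S^*)$, so $k$ is wide and $S_k\subseteq S^*$. Applying (F2) with $B=A(S^*)$ gives $S_k=S^*$. □

**Part (b).** By Proposition A.2, the facet is $x(V)\le|M|$ for a set $V$ that satisfies (F1). We define $W_k$ and $S_k$ for each $k\in M$.

If the operations of $V_k$ pairwise overlap, they share a period. Let $W_k$ consist of this period, and put $S_k=\emptyset$.

Otherwise, $V_k$ contains disjoint operations $e$ and $f$, with $e$ before $f$. By Lemma A.4, operations of $V_k$ from different classes of $M-k$ overlap. So the jobs of $e$ and $f$ lie in one class, which we call $S_k$. Some operations of $V_k$ belong to jobs outside $S_k$. Each of them occupies the last period of $e$ and the first period of $f$. Let $W_k$ be the set of periods that they all occupy. This is a window with $|W_k|\ge2$.

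One of these outside operations starts at $\ell_k$, and one ends at $r_k$. Every operation in $V_k$ of a job in $S_k$ overlaps both, and so meets $W_k$. Thus $V_k\subseteq V(W_k,S_k,J)$. By Lemma A.5 and Proposition A.6(i), $V_k$ contains all operations of jobs in $S_k$ that meet $W_k$.

In both cases, therefore, $S_k\subsetneq N_k$.

For wide $k$, write $S_k=N(B_k)$ with $B_k\subseteq M-k$ critical. Let $k$ and $h$ be wide, with $S_k\cap S_h\ne\emptyset$. If $k\in B_h$, then $S_k\subseteq N_k\subseteq S_h$. If $k\notin B_h$, then $S_h$ lies in one class of $M-k$, so $S_h\subseteq S_k$. Hence $\mathcal L$ is laminar.

Let $U_k$ be the smallest member of $\mathcal L\cup\{J\}$ that contains $N_k$. For wide $h$, Lemma A.3(c) gives

$$A(S_h)=\{k:N_k\subseteq S_h\}=B_h,$$

and this set has $|S_h|-1$ elements. So we have a nested system.

Its set of operations contains $V$, and equals $V$ by Theorem 4.1 and Proposition A.6(i). Conditions (F1) and (F2) hold by construction, and (F3) follows from Lemma A.7.

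**Part (c), necessity.** Proposition A.2 gives (F1). Suppose that a nonempty $S_k$ is properly contained in a class $C$ of $M-k$. Take $i\in C\setminus S_k$, and let $g$ be its operation on $k$ that ends at $\ell_k$. Then $g$ meets $W_k$ without covering it, so $g\notin V$. Lemma A.5 now contradicts Proposition A.6(i). Thus (F2) holds, and Lemma A.7 gives (F3).

**Part (c), sufficiency.** We verify the two conditions of Proposition A.6.

For (ii), let $|M|\ge2$. By (F3), $M$ splits into two nonempty sets: $A(S^*)$, and the machines $k$ with $S_k=S^*$. Take $h$ in the first set and $k$ in the second. Choose $i,j\in N_h\subseteq S^*$ from different classes of $M-h$. Then $h\in B_{ij}$. Also, $\{i,j\}$ is a pair on $k$, because $i$ can end at $\ell_k$ and $j$ can start at $r_k$. So $k$ and $h$ are adjacent, and $G$ is connected.

For (i), let $e\notin V$ be an operation of job $i$ on machine $k$. We find a tight schedule $Y\subseteq V$ to which $e$ can be added.

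*Case 1: $k\notin M$.* Let $Y$ be a transversal of $M$ that omits $i$.

*Case 2: $k\in M$ and $i\in U_k$.* It suffices to find $f\in V_k$, disjoint from $e$, whose job $j$ is not in the class of $M-k$ containing $i$. Then $Y$ consists of $f$ and a transversal of $M-k$ omitting $i$ and $j$.

Suppose that $e$ does not meet $W_k$. Take any $j\in N_k$ outside the class of $i$. The operation of $j$ that starts at $\ell_k$ and the one that ends at $r_k$ both lie in $V_k$. One of them is disjoint from $e$.

Suppose that $e$ meets $W_k$. Since $e\notin V$, we have $i\notin S_k$, and $e$ does not cover $W_k$. In particular $|W_k|\ge2$, so $S_k\ne\emptyset$. Take $j\in S_k$. By (F2), $j$ is not in the class of $i$. If $e$ starts after $\ell_k$, let $f$ end at $\ell_k$. Otherwise $e$ ends before $r_k$, and we let $f$ start at $r_k$.

*Case 3: $k\in M$ and $i\notin U_k$.* Then $U_k=S_h$ for a wide machine $h\ne k$. Choose $j,j'\in N_k$ from different classes of $M-k$. Both lie in $S_h$, so they form a pair on $h$.

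We claim that $M-h$ does not link $j$ and $j'$ with respect to $V\cup\{e\}$. Suppose that a critical set $B\subseteq M-h$ does. By (F1), $B$ is also critical for $V$, with the same set $N(B)$. The choice of $j$ and $j'$ forces $k\in B$, so $i\in N(B)$. Then $N(B)$ contains $j\in S_h$ and $i\notin S_h$, contrary to (F2).

So $V\cup\{e\}$ contains a transversal of $M-h$ omitting $j$ and $j'$. Together with the pair on $h$, it forms a schedule of $|M|+1$ operations. By validity this schedule contains $e$, which is then its only operation on $k$. Deleting $e$ gives $Y$. □

### A.4. Complete schedules

Passing between partial and complete schedules follows the approach of [11] for one machine. Assume (2.4).

Every job has at least $m(T-p+1)>(2p-1)\max\{2m,n\}$ operations. A given operation overlaps at most $2p-1$ of them on its machine. Hence:

**(R)** Given at most $\max\{2m,n\}$ operations, every job has an operation that overlaps none of them.

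It follows that every partial schedule can be completed. Moreover, suppose that each of two operations $e,f\in\Omega_i$ can be added to a partial schedule $Y$. By (R), the other missing jobs can be added to $Y$ while avoiding both $e$ and $f$. This gives two complete schedules that contain $Y$ and differ only in $e$ and $f$. We call this an *exchange over $Y$*.

Exchanges over $\emptyset$ show that (2.1) describes the affine hull of $P_m$.

**Lemma A.8.** *Assume (2.4).*

*(a) An inequality in normal form that defines a nontrivial facet of $P_m$ also defines a nontrivial facet of $Q_m$.*

*(b) An inequality with integer coefficients and right-hand side at most $m$ that defines a nontrivial facet of $Q_m$ also defines a nontrivial facet of $P_m$.*

*Proof.* Write the inequality as $\alpha x\le\beta$.

(a) It is valid for $Q_m$, because $\alpha\ge0$ and partial schedules can be completed. Let $\pi x=\pi_0$ hold for all tight partial schedules. This equation is then a combination of $\alpha x=\beta$ and the equations (2.1), the latter with multipliers $\mu_i$.

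For each $i$, take $e\in\Omega_i$ with $\alpha_e=0$. The facet is nontrivial, so some tight complete schedule contains $e$. This schedule stays tight without $e$. Hence $\mu_i=\pi_e=0$, and we have a facet of $Q_m$. It is nontrivial because $\alpha$ is in normal form.

(b) Completing a tight partial schedule adds only operations with coefficient zero. Each job is omitted by some tight partial schedule, so $\alpha$ is in normal form. As $\alpha\neq0$, the face of $P_m$ is proper. Every operation lies in a tight partial schedule, and hence in a tight complete one. So the face lies in no hyperplane $x_e=0$.

Let $\pi x=\pi_0$ hold for all tight complete schedules, and put $Z_i=\{e\in\Omega_i:\alpha_e=0\}$. We show that $\pi$ is constant on $Z_i$. Let $e,e'\in Z_i$. Take tight schedules containing $e$ and $e'$, and let $Y$ and $Y'$ consist of their operations with positive coefficient. Then $|Y\cup Y'|\le2\beta\le2m$. By (R), some $f\in\Omega_i$ can be added to both $Y$ and $Y'$. Exchanges over $Y$ and over $Y'$ give $\pi_e=\pi_f=\pi_{e'}$.

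After subtracting multiples of (2.1), we may assume that $\pi$ vanishes on every $Z_i$. Then $\pi x=\pi_0$ holds for all tight partial schedules, since they can be completed. So it is a multiple of $\alpha x=\beta$. □

At most $2p-1$ operations of a job meet a given window. Under (2.4), nested inequalities are therefore in normal form. Their right-hand side is at most $m$. Thus Lemma A.8 carries all four parts of Theorem 4.2 from $Q_m$ to $P_m$. □

### A.5. Proof of Theorem 4.3

An operation splits the other periods of its machine into a left and a right side. Call a side *long* if it has at least as many periods as the other. Since $T\ge2\max_k\sum_ip_{ik}$, all other jobs fit together on a long side.

A tight schedule $Y\subseteq V$ has at most $m$ operations, so some machine carries at most one of them. Hence $Y$ can be completed.

The face of $P_m$ is proper. Indeed, take $k\in M$ and $j\in N_k\setminus S_k$. The first and last operations of $j$ on $k$ are disjoint, so they do not both cover $W_k$. Moving $j$ along $k$, with all other jobs on another machine, therefore changes $x(V)$.

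Let $\pi x=\pi_0$ hold for all tight complete schedules. As at the end of the proof of Lemma A.8(b), it suffices to show that $\pi$ is constant on $\Omega_i\setminus V$ for each job $i$.

Let $Y$ be a transversal of $M$ omitting $i$. An *end operation* is an operation of $i$ that starts at 1 or ends at $T$, and that lies on a long side of the operation of $Y$ on its machine, if there is one. Each machine has an end operation.

Suppose that $e\in\Omega_i$ can be added to $Y$, and that $f$ is an end operation on another machine. The other missing jobs fit next to $f$, so $\pi_e=\pi_f$. Since $m\ge2$, all operations of $i$ that can be added to $Y$ have the same coefficient $c(Y)$.

The value $c(Y)$ does not change if one operation of $Y$ is shifted in time within $V$, since an end operation on another machine remains available. Fix $h\in M$. By symmetry, assume that the midpoint of $W_h$ is at most $(T+1)/2$. Shift the operation of $Y$ on $h$ so that it ends at $\ell_h$ if its job is in $S_h$, and at $r_h$ otherwise. Its right side is now long. So $c(Y)$ is the coefficient of the last operation of $i$ on $h$. This value $c$ does not depend on $Y$.

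Now let $e\in\Omega_i\setminus V$ lie on machine $k$. In Cases 1 and 2 of Section A.3, $e$ can be added to a transversal of $M$, so $\pi_e=c$.

In Case 3, there is a tight schedule that omits $i$ and leaves $k$ empty. Place the other missing jobs on $k$ as one block. If the block is at the far end of a long side of $e$, we can move $e$ to the opposite end of the horizon. So $\pi_e$ equals the coefficient of the first or of the last operation of $i$ on $k$. If instead the block starts in period $p_{ik}+1$, both of these operations are available, so their coefficients agree. One of them is an end operation for a transversal omitting $i$. Hence $\pi_e=c$. □

## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points. *Disc. Appl. Math.* **89** (1998) 3–44.

[2] L. Berghman and F.C.R. Spieksma, Valid inequalities for a time-indexed formulation. *Oper. Res. Lett.* **43** (2015) 268–272.

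[3] L. Berghman, F.C.R. Spieksma and V. T'kindt, Solving a time-indexed formulation for an unrelated parallel machine scheduling problem by preprocessing and cutting planes. *RAIRO-Oper. Res.* **55** (2021) S1747–S1765.

[4] V. Chvátal, On certain polytopes associated with graphs. *J. Combin. Theory Ser. B* **18** (1975) 138–154.

[5] Y. Crama and F.C.R. Spieksma, Scheduling jobs of equal length: complexity, facets and computational results. *Math. Prog.* **72** (1996) 207–227.

[6] E.S. Gottlieb and M.R. Rao, $(1,k)$-configuration facets for the generalized assignment problem. *Math. Prog.* **46** (1990) 53–60.

[7] L. Lovász, A generalization of Kőnig's theorem. *Acta Math. Acad. Sci. Hungar.* **21** (1970) 443–446.

[8] D. Oliveira and A. Pessoa, An improved branch-cut-and-price algorithm for parallel machine scheduling problems. *INFORMS J. Comput.* **32** (2020) 90–100.

[9] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer (2003).

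[10] J.P. Sousa and L.A. Wolsey, A time indexed formulation of non-preemptive single machine scheduling problems. *Math. Prog.* **54** (1992) 353–367.

[11] J.M. van den Akker, C.P.M. van Hoesel and M.W.P. Savelsbergh, A polyhedral approach to single-machine scheduling problems. *Math. Prog.* **85** (1999) 541–572.

[12] H. Waterer, E.L. Johnson, P. Nobili and M.W.P. Savelsbergh, The relation of time indexed formulations of single machine scheduling problems to the node packing problem. *Math. Prog.* **93** (2002) 477–494.
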